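# Finite-Memory Testing against Composite Alternatives: Normal Form and Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

A finite-memory tester reads an unlimited stream of independent samples and updates its state by a fixed randomized rule. Hellman and Cover determined how many states are needed to distinguish two distributions. For composite alternatives no general answer was known, and the bounds for uniformity testing were polynomially far apart. We show that every tester of a simple null, against any set of alternatives, can be replaced by a sum of squared linear statistics. If the tester has $S$ states, these statistics have total $L_1$ norm $O(S\log^2S)$. A converse construction gives a characterization up to a squared logarithm. It holds without qualification for the number of transitions, and up to an additive dimension term for the number of states. We deduce nearly tight memory bounds for testing in arbitrary norms, for smooth densities, for product distributions, and for high-dimensional means.

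## 1 Introduction

When samples are plentiful, the accuracy of a statistical procedure is limited by what it can remember. Hellman and Cover (1970) studied this limit for two simple hypotheses, and Leighton and Rivest (1986) for the bias of a coin. Berg, Ordentlich and Shayevitz (2024) survey the area.

Goodness-of-fit testing is less well understood. Here one distribution $q$ is tested against a set $\mathcal A$ of alternatives. Berg, Ordentlich and Shayevitz (2022) considered the uniform distribution on $n$ symbols and alternatives at total variation distance more than $\varepsilon$. They proved that $O(n\log n/\varepsilon)$ states suffice and that $\Omega(n+1/\varepsilon)$ are necessary. They also showed that the usual hard prior of Paninski (2008) can be detected with $O(1/\varepsilon)$ states, so the standard route to lower bounds fails.

**In this paper** we address the general problem, with arbitrary $q$ and $\mathcal A$. We prove that, up to logarithmic factors, it suffices to consider statistics of the form $\sum_j(\mathbb E_pf_j)^2$. These are the population statistics of smooth tests (Neyman, 1937) and of maximum mean discrepancy tests (Gretton et al., 2012). The memory cost of the function $f_j$ is of order $1+\mathbb E_q|f_j|$.

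**Setting and earlier work.**

*Time-invariant and time-varying machines*: With a free clock, a constant number of states distinguishes two coins with vanishing error (Cover, 1969). Streaming testers have such a clock, and trade samples against a larger memory (Diakonikolas et al., 2019; Canonne and Yang, 2024). We use the time-invariant model, in which all storage is counted.

*Fixed and adversarial alternatives*: Managoli and Prabhakaran (2026) find the error exponent when an adversary chooses a new distribution for each sample. Such an adversary can simulate mixtures. In goodness-of-fit problems the null is typically a mixture of alternatives, so it is essential that the distribution stays fixed.

*Entrywise and quadratic perturbation bounds*: The stationary law of an $S$-state chain is stable when every transition changes by a relative amount $O(1/S)$ (O'Cinneide, 1993). This explains the term $1/\varepsilon$. We prove stability on an ellipsoid, which can be much longer in most directions.

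| Null | Alternatives | States, up to logarithms |
|---|---|---|
| Uniform on $[n]$ | $\varepsilon$-far in $L_r$ | $n+n^{1-1/\max(r,2)}/\varepsilon$ |
| Uniform on $[0,1]^D$ | $s$-Hölder and $\varepsilon$-far in $L_1$ | $\varepsilon^{-D/s}+\varepsilon^{-1-D/(2s)}$ |
| Uniform on $\{\pm1\}^D$ | Product laws with mean of norm $>\varepsilon$ | $\min(\sqrt D/\varepsilon,\ \varepsilon^{-2})$ |
| Uniform on $\{\pm1\}^D$ | All laws with mean of norm $>\varepsilon$ | $D/\varepsilon$ |

*Table 1: Consequences of the characterization. Theorem 4.3 gives the parameter ranges.*

**Summary of results.**

$(i)$ We prove a quadratic stability theorem for finite Markov chains, with no assumption of reversibility or fast mixing (Theorem 3.1).

$(ii)$ We convert every tester into a sum of squares (Theorem 3.2), and every sum of squares into a halting tester (Theorem 4.1).

$(iii)$ We obtain a characterization of the memory needed for testing (Theorem 4.2) and derive Table 1. The case $r=1$ of its first row closes the gap for uniformity testing up to a squared logarithm, for randomized machines.

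## 2 Preliminaries

Let $q$ be a probability measure on a measurable space. Let $\mathcal A$ be a nonempty set of probability measures that are absolutely continuous with respect to $q$.

A *machine* has $S$ states, an initial state $s_0$, a set of accepting states, and a measurable kernel $K$. In state $i$ it reads a sample $x$ and moves to state $j$ with probability $K(j\mid i,x)$. If the samples are independent with law $p$, the states form a Markov chain with matrix $P_p(i,j)=\mathbb E_pK(j\mid i,X)$. The acceptance probability is
$$\eta(p)=\lim_{t\to\infty}\frac1t\sum_{u<t}\Pr\nolimits_p(\text{the state at time }u\text{ is accepting}).$$

The machine is a *tester* if $\eta(q)\ge2/3$ and $\eta(p)\le1/3$ for all $p\in\mathcal A$. Its *transitions* are the pairs $(i,j)$ with $P_q(i,j)>0$. Let $S^*$ and $T^*$ be the least numbers of states and of transitions of a tester. Then $S^*\le T^*\le (S^*)^2$.

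A *feature* is a bounded measurable function $f$ with $\mathbb E_qf=0$. We write $\|f\|_1=\mathbb E_q|f|$.

**Definition 2.1 (Mass and cost).** A finite list of features $f_1,\dots,f_N$ *separates* $\mathcal A$ if
$$\sum_{j=1}^N(\mathbb E_pf_j)^2\ge1\qquad\text{for all }p\in\mathcal A.$$
Its *mass* is $\sum_j\|f_j\|_1$ and its *cost* is $N+\sum_j\|f_j\|_1$. Let $\Gamma_0$ and $\Gamma$ be the infima of the mass and of the cost over separating lists.

**Definition 2.2 (Dimension and width).** The *dimension* $d$ is that of the linear span of $\{p-q:p\in\mathcal A\}$. The *width* $\omega$ is the least length of a list of features such that every $p\in\mathcal A$ equivalent to $q$ gives some feature a nonzero mean.

On $n$ symbols, $\omega\le d\le n-1$. The notation $\widetilde\Theta(R)$ hides powers of $\log(2+R)$.

## 3 From Machines to Features

### 3.1 A Performance Difference Identity

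Let $P$ be an irreducible stochastic matrix on $S\ge2$ states, with stationary law $\mu$ and edge set $\mathcal E=\{(i,j):P(i,j)>0\}$. Put $\phi(i,j)=\mu_iP(i,j)$. The reversed chain has matrix $P^*(j,i)=\phi(i,j)/\mu_j$.

Let $P'$ be a stochastic matrix supported on $\mathcal E$, and write $P'(e)=P(e)(1+z_e)$. Let $\mu'$ be any stationary law of $P'$. We want to control the ratio $h=\mu'/\mu$.

For a nonempty set $R$ of states, let $\Pi_Rh(a)$ be the expected value of $h$ at the point where the reversed chain from $a$ first enters $R$. Let $G^R(i,a)$ be the expected number of visits to $a$ made by the $P$-chain from $i$ before it enters $R$. Time zero counts in both definitions, so $G^R(i,a)=0$ if $i$ or $a$ is in $R$. For $a\notin R$ define
$$w_a^R(i,j)=\frac{\phi(i,j)}{\mu_a}\big(G^R(j,a)-G^R(i,a)\big).$$

**Lemma 3.1.** For every $a\notin R$,
$$h(a)-\Pi_Rh(a)=\sum_{(i,j)\in\mathcal E}w_a^R(i,j)\,z_{ij}\,h(i).$$

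The proof is in Subsection A.1.

**Remark 3.1.** One can regard the sample as an action and its law as a memoryless policy that cannot observe the machine. Then $w_a^R$ is a weighted advantage, and Lemma 3.1 is a localized performance difference identity. Identities of this kind appear in Schweitzer (1968) and Kakade and Langford (2002), and under partial observation in Azizzadenesheli, Yue and Anandkumar (2018).

The size of $w_a^R$ is controlled by the number of distinct states visited, however long the visits take.

**Lemma 3.2.** Run the reversed chain from $a\notin R$ until it enters $R$. Let $V$ be the number of distinct states other than $a$ that it visits, including the last one. Then $\|w_a^R\|_1\le2\,\mathbb EV$.

The proof is in Subsection A.2.

### 3.2 Quadratic Stability

If $R$ is a random set of density $\rho$, then $V$ has mean at most $1/\rho$. We use this at all dyadic densities and expand $h$ in the resulting hierarchical basis. In that basis, Lemma 3.1 is a linear system whose entries are linear forms in $z$ with small total $\ell_1$ norm.

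**Theorem 3.1 (Quadratic stability).** Let $L=\lceil\log_2S\rceil$. There are $S(S-1)$ vectors $v_k\in\mathbb R^{\mathcal E}$, depending only on $P$, such that $\sum_k\|v_k\|_1\le40SL^2$ and
$$\sum_k\langle v_k,z\rangle^2\le1\quad\Longrightarrow\quad\frac35\le\frac{\mu'_i}{\mu_i}\le\frac53\ \text{ for all }i.$$

The proof is in Subsection A.3. Related hierarchies are used for reversible chains in randomized Gaussian elimination (Kyng and Sachdeva, 2016), in $\ell_1$ bounds for electrical flows (Schild, Rao and Srivastava, 2018), and in wavelets on graphs (Avena et al., 2020).

### 3.3 The Normal Form

**Theorem 3.2 (Normal form).** If there is a tester with $S$ states and $T$ transitions, then some separating list has mass at most $80S\lceil\log_2S\rceil^2$. Its features span a space of dimension at most $T$.

**Proposition 3.1.** If $S^*$ is finite, then $S^*\ge\omega+1$.

The proofs are in Subsection A.4. Proposition 3.1 is the linear-algebraic argument of Berg, Ordentlich and Shayevitz (2022), stated for general alternatives.

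## 4 From Features to Machines

### 4.1 A Tester for a Sum of Squares

For a feature $f$, put $b=1+\|f\|_1/2$ and $k=\lceil5b\rceil$. Let $g$ be either $1+f^+$ or $1+f^-$, where $f^\pm$ are the positive and negative parts. In both cases $\mathbb E_qg=b$.

The *comparison* for $g$ uses a walk on $\{-k,\dots,k\}$ started at $0$. On sample $x$, the walk moves up with probability $\beta g(x)$, moves down with probability $\beta b$, and otherwise stays. Here $\beta=1/(b+\sup g)$. The comparison runs this walk to absorption twice and reports whether the endpoints agree. Agreement has probability $1/2$ under $q$, and a bias of either sign makes it more likely.

> **Algorithm 1: Sum-of-squares tester**
>
> 1. Number the $J=2N$ comparisons of the list $1,\dots,J$.
> 2. On the line $\{-J-1,\dots,J+1\}$, place comparison $t$ at positions $t$ and $t-J-1$.
> 3. Start at $0$. From $0$, move right with probability $1/3$ and left otherwise.
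> 4. At any other interior position, run its comparison. Move right on agreement and left otherwise.
> 5. Halt and accept at $-J-1$. Halt and reject at $J+1$.

Because the line is periodic, the odds of the comparisons multiply. Small biases therefore add up even when no single comparison is reliable.

**Theorem 4.1.** For a separating list of cost $C$, Algorithm 1 is a tester with at most $144C$ states, each with at most three successors.

The proof is in Subsection A.5.

### 4.2 The Characterization

Theorem 3.2 may produce many features of small norm. They can be thinned out.

**Lemma 4.1.** Suppose a separating list has mass $m$, and the vectors $(\mathbb E_pf_j)_j$, $p\in\mathcal A$, span a space of dimension at most $r$. Then $\Gamma\le4m+6r$.

**Theorem 4.2 (Characterization).** For every $q$ and $\mathcal A$, the quantities $S^*,T^*,\Gamma_0,\Gamma$ are all finite or all infinite. When they are finite,
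$$\frac{T^*}{432}\le\Gamma\le326\,T^*\lceil\log_2T^*\rceil^2,$$
$$\Gamma_0\le80\,S^*\lceil\log_2S^*\rceil^2,\qquad\omega<S^*\le144\,\Gamma\le864\,(\Gamma_0+d).$$
In particular, $T^*=\widetilde\Theta(\Gamma)$. If $d$ is finite, then $S^*+d=\widetilde\Theta(\Gamma_0+d)$.

The proofs are in Subsection A.6.

Thus $S^*$ is determined up to a squared logarithm whenever $d=O(\omega+\Gamma_0)$. This covers small separations in every norm.

**Corollary 4.1 (Arbitrary norms).** Let $q$ be a distribution on $[n]$, $n\ge2$, and let $\|\cdot\|$ be a norm on vectors with zero sum. Define
$$\gamma=\inf\Big\{\sum_j\|f_j\|_1:\ \sum_j\langle f_j,\Delta\rangle^2\ge\|\Delta\|^2\text{ for all zero-sum }\Delta\Big\}.$$
Suppose $q+\Delta$ is strictly positive whenever $\|\Delta\|\le2\varepsilon$. Then testing against $\{p:\|p-q\|>\varepsilon\}$ takes $\widetilde\Theta(n+\gamma/\varepsilon)$ states.

Indeed, every line through $q$ contains strictly positive alternatives at distance arbitrarily close to $\varepsilon$. Hence $\Gamma_0=\gamma/\varepsilon$ and $\omega=d=n-1$.

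### 4.3 Rates

The lower bounds in Theorem 4.2 do not involve $d$. They also give tight rates in problems of exponential or infinite dimension.

**Theorem 4.3.** In each case below, $q$ is uniform.

1. On $[n]$, with $n\ge2$, $1\le r\le\infty$ and $\varepsilon\le1/8$, let $\mathcal A=\{p:\|np-1\|_{L_r(q)}>\varepsilon\}$. Then
$$S^*=\widetilde\Theta\big(n+n^{1-1/\max(r,2)}/\varepsilon\big).$$
2. On $[0,1]^D$, let $\mathcal A$ consist of the densities $1+g$ with $g$ in the unit Hölder ball of order $s>0$ and $\|g\|_1>\varepsilon$. For fixed $s,D$ and sufficiently small $\varepsilon$,
$$S^*=\widetilde\Theta\big(\varepsilon^{-D/s}+\varepsilon^{-1-D/(2s)}\big).$$
3. On $\{\pm1\}^D$, with $\varepsilon\le1/4$, let $\mathcal A$ consist of the product laws with $\|\mathbb E_pX\|_2>\varepsilon$. Then
$$S^*=\widetilde\Theta\big(\min(\sqrt D/\varepsilon,\ \varepsilon^{-2})\big).$$
4. On $\{\pm1\}^D$, with $D\ge2$ and $\varepsilon\le1/(8\sqrt{\ln(200D^3)})$, let $\mathcal A$ consist of all laws with $\|\mathbb E_pX\|_2>\varepsilon$. Then
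$$S^*=\widetilde\Theta(D/\varepsilon).$$

The proof is in Subsection A.7.

**Remark 4.1.** For smooth densities the rate changes form at $s=D/2$. For product laws the memory is bounded independently of $D$, although the sample complexity is $\Theta(\sqrt D/\varepsilon^2)$ (Canonne et al., 2017). Part 4 shows that this saving depends on the product structure.

## 5 Conclusion

Up to a squared logarithm, the smallest finite-memory test of a simple null, measured by transitions, computes a sum of squares. For states, the same holds with an additive dimension term, which does not affect the rates above. We have not determined whether $S^*=\widetilde\Theta(\Gamma)$ in every problem, or whether the logarithms are necessary. Composite nulls and deterministic machines are also outside the characterization, although its lower bounds apply to both.

## A Appendix

### A.1 Proof of Lemma 3.1

Stationarity of $\mu'$ at a state $b$ says that
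$$\sum_i\phi(i,b)(1+z_{ib})h(i)=\sum_j\phi(b,j)(1+z_{bj})h(b).$$
Dividing by $\mu_b$ and rearranging gives
$$(I-P^*)h(b)=\frac1{\mu_b}\sum_{(i,j)\in\mathcal E}\phi(i,j)z_{ij}h(i)\big(\mathbf 1_{j=b}-\mathbf 1_{i=b}\big).\tag{1}$$

Let $G_*^R$ be the analogue of $G^R$ for the reversed chain. Telescoping $h$ along that chain until it enters $R$ yields
$$h(a)-\Pi_Rh(a)=\sum_bG_*^R(a,b)\,(I-P^*)h(b).$$
Reversing paths shows that $\mu_aG_*^R(a,b)=\mu_bG^R(b,a)$. Substituting this and (1) proves the lemma. ∎

### A.2 Proof of Lemma 3.2

Write $F=G^R(\cdot,a)$. Both marginals of $\phi$ equal $\mu$, so $\sum_{i,j}\phi(i,j)(F(j)-F(i))=0$. Therefore
$$\|w_a^R\|_1=\frac2{\mu_a}\sum_{i,j}\phi(i,j)\big(F(j)-F(i)\big)_+.$$

Split the visits to $a$ into those before the first visit to $i$ and the rest. The strong Markov property gives
$$F(j)\le G^{R\cup\{i\}}(j,a)+F(i).$$
In particular, the terms with $i=a$ vanish.

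For $i\ne a$, the sum $\sum_j\phi(i,j)G^{R\cup\{i\}}(j,a)$ is the total stationary weight of the paths from $i$ to $a$ whose vertices after the first avoid $R\cup\{i\}$. By reversal, it equals $\mu_a$ times the probability that the reversed chain from $a$ first enters $R\cup\{i\}$ at $i$. This is the event that $i$ is counted in $V$. Summing over $i$ finishes the proof. ∎

### A.3 Proof of Theorem 3.1

**The hierarchy.** Fix a state $o$. Give the other states independent uniform labels $U_a\in[0,1]$, and set
$$R_0=\{o\},\qquad R_\ell=\{o\}\cup\{a:U_a\le2^{\ell-L}\}\quad(1\le\ell\le L).$$
The set $R_L$ contains all states. For $a\ne o$, let $\ell(a)$ be the first level containing $a$, and put $w_a=w_a^{R_{\ell(a)-1}}$.

The event $\ell(a)=\ell$ has probability at most $2^{\ell-L}$. Condition on it, and run the reversed chain from $a$ independently of the labels. If $\ell\ge2$, each newly visited state lies in $R_{\ell-1}$ with conditional probability at least $2^{\ell-1-L}$. Hence $\mathbb EV\le2^{L-\ell+1}$. For $\ell=1$ the same bound holds because $V\le S\le2^L$.

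Lemma 3.2 now gives $\mathbb E\|w_a\|_1\le4L$. We fix labels for which
$$\sum_{a\ne o}\|w_a\|_1\le4SL.\tag{2}$$

**The expansion.** Write $\Pi_\ell=\Pi_{R_\ell}$, viewed as a stochastic matrix. We have $\Pi_L=I$ and $\Pi_0h=h(o)\mathbf 1$. Since the sets are nested, the strong Markov property gives $\Pi_\ell\Pi_{\ell-1}=\Pi_{\ell-1}$. Thus
$$h=h(o)\mathbf 1+\sum_{\ell=1}^L\Pi_\ell(h-\Pi_{\ell-1}h).$$

For $a\ne o$ define
$$c_a=(h-\Pi_{\ell(a)-1}h)(a),\qquad W(i,a)=\Pi_{\ell(a)}(i,a).$$
The function $h-\Pi_{\ell-1}h$ vanishes on $R_{\ell-1}$, and each row of $\Pi_\ell$ is a distribution on $R_\ell$. It follows that
$$h=h(o)\mathbf 1+Wc,\qquad\sum_aW(i,a)^2\le\sum_aW(i,a)\le L.\tag{3}$$

**The linear system.** Insert (3) into the right side of Lemma 3.1. We obtain
$$c=h(o)\,u(z)+M(z)\,c,\tag{4}$$
where, for $a,b\ne o$,
$$u_a(z)=\sum_{(i,j)}w_a(i,j)z_{ij},\qquad M_{ab}(z)=\sum_{(i,j)}w_a(i,j)W(i,b)z_{ij}.$$

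Let the $v_k$ be the coefficient vectors of the $S(S-1)$ forms $8\sqrt L\,u_a$ and $2M_{ab}$. They depend only on $P$. By (2) and (3), their total $\ell_1$ norm is at most
$$(8\sqrt L+2L)\,4SL\le40SL^2.$$

Suppose $\sum_k\langle v_k,z\rangle^2\le1$. Then $\|u(z)\|_2\le1/(8\sqrt L)$, and $M(z)$ has Frobenius norm at most $1/2$. Equation (4) gives $\|c\|_2\le h(o)/(4\sqrt L)$. By (3) and Cauchy–Schwarz,
$$|h(i)-h(o)|\le h(o)/4\quad\text{for all }i.$$
Since $\sum_i\mu_ih(i)=1$, we have $4/5\le h(o)\le4/3$. Hence $3/5\le h\le5/3$. ∎

### A.4 Proofs of Theorem 3.2 and Proposition 3.1

Discard the states that cannot be reached from $s_0$ under $q$. By absolute continuity, no alternative reaches them either. At least two states remain. For each transition $e=(i,j)$ define the feature
$$\zeta_e(x)=\frac{K(j\mid i,x)}{P_q(i,j)}-1.$$
Then $\|\zeta_e\|_1\le2$ and $P_p(e)=P_q(e)(1+z_e(p))$, where $z_e(p)=\mathbb E_p\zeta_e$.

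For $\kappa\in(0,1)$, add restarts:
$$P_{p,\kappa}(i,j)=(1-\kappa)P_p(i,j)+\kappa\mathbf 1_{j=s_0}.$$
The matrix $P_{q,\kappa}$ is irreducible. The unique stationary law of $P_{p,\kappa}$ is $\kappa\sum_{t\ge0}(1-\kappa)^tP_p^t(s_0,\cdot)$. Let $\eta_\kappa(p)$ be its mass on the accepting states. Cesàro convergence implies Abel convergence, so $\eta_\kappa(p)\to\eta(p)$ for each fixed $p$ as $\kappa\to0$.

**Proof of Theorem 3.2.** The relative perturbation from $P_{q,\kappa}$ to $P_{p,\kappa}$ is zero on edges created by the restart. On an original transition it is $\alpha_e^\kappa z_e(p)$, where $\alpha_e^\kappa\in(0,1]$ does not depend on $p$.

Apply Theorem 3.1 to $P_{q,\kappa}$, and absorb these factors into the vectors. This gives vectors $v_k^\kappa$ indexed by the original transitions, with total norm at most $40SL^2$. Their number does not depend on $\kappa$. By compactness they converge to vectors $v_k$ along some sequence $\kappa\to0$.

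Fix $p\in\mathcal A$. Since $\frac13<\frac35\cdot\frac23$, we have $\eta_\kappa(p)<\frac35\eta_\kappa(q)$ for all small $\kappa$. Theorem 3.1 forces $\sum_k\langle v_k^\kappa,z(p)\rangle^2>1$. In the limit,
$$\sum_k\langle v_k,z(p)\rangle^2\ge1.$$
So the features $f_k=\sum_ev_k(e)\zeta_e$ separate $\mathcal A$. Their mass is at most $80SL^2$, and they lie in the span of the $\zeta_e$. ∎

**Proof of Proposition 3.1.** Let $\mu_\kappa$ be the stationary law of $P_{q,\kappa}$. For a vector $z$ indexed by the transitions, consider the rates
$$Q_\kappa^z(i,j)=(1-\kappa)P_q(i,j)(1+z_{ij})+\kappa\mathbf 1_{j=s_0},\qquad i\ne j.$$
The vectors $z$ for which $\mu_\kappa$ satisfies the balance equations of $Q^z_\kappa$ form a subspace $Z_\kappa$ of codimension at most $S-1$. Along some sequence $\kappa\to0$, the orthogonal projections onto $Z_\kappa$ converge to the projection onto a subspace $Z$, also of codimension at most $S-1$.

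Take the features $\sum_ev(e)\zeta_e$ for $v$ in a basis of $Z^\perp$. Suppose they all have mean zero under some $p$ equivalent to $q$. Then $z=z(p)$ lies in $Z$ and has all entries greater than $-1$. Its projections $z^\kappa$ onto $Z_\kappa$ tend to $z$. Hence the ratios of corresponding nonzero rates of $Q_\kappa^{z^\kappa}$ and $Q_\kappa^z$ tend to one.

By the Markov chain tree theorem (see Leighton and Rivest, 1986), each stationary probability is a ratio of homogeneous polynomials in the rates, with nonnegative coefficients and degree at most $S-1$. The ratios of the two stationary laws therefore also tend to one. The first of these laws is $\mu_\kappa$, so $\eta(p)=\eta(q)$ and $p\notin\mathcal A$. Thus $\omega\le S-1$. ∎

### A.5 Proof of Theorem 4.1

Fix $p$ and a comparison, and put $r=\mathbb E_pg/b>0$. Its walk ends at $k$ with probability $r^k/(1+r^k)$. The odds of agreement are therefore
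$$\frac{1+r^{2k}}{2r^k}=\cosh(k\ln r).$$
Let $\Lambda(p)$ be the product of these odds over all $J$ comparisons.

Let $H(t)$ be the probability of rejection from position $t$, and put $\Delta_t=H(t+1)-H(t)$. If the odds of moving right at $t$ are $o_t$, then $\Delta_{t-1}=o_t\Delta_t$. Periodicity gives
$$\Delta_{t-J-1}=\tfrac12\Lambda(p)\,\Delta_t,\qquad0\le t\le J.$$
Summing over $t$, we find that $H(0)/(1-H(0))=\Lambda(p)/2$. Since $\Lambda(q)=1$, we have $\eta(q)=2/3$. It remains to show that $\Lambda(p)\ge4$ for $p\in\mathcal A$.

For each comparison put $y=|\mathbb E_pg-b|$. The two comparisons of a feature $f$ satisfy $y^++y^-\ge|\mathbb E_pf|$. Summing over all comparisons gives $\sum y^2\ge1/2$, and hence $\sum\min(y,1)^2\ge1/2$. Since $b\ge1$, concavity of the logarithm gives
$$k|\ln r|\ge5b\ln(1+y/b)\ge5\ln(1+y)\ge5(\ln2)\min(y,1).$$
Using $\cosh t\ge1+t^2/2$ and $(\ln2)^2>0.48$, we conclude that
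$$\Lambda(p)\ge1+\tfrac{25}4(\ln2)^2>4.$$

A comparison uses $3(2k-1)$ states: one walk for the first run, and one for the second run after each possible result. Each feature contributes four placed comparisons, and there are three further states. The total is at most $24\sum_jk_j\le144C$. From each state the machine moves up, moves down, or stays. ∎

### A.6 Proofs of Lemma 4.1 and Theorem 4.2

We use the dual-set spectral–Frobenius sparsification lemma of Boutsidis, Drineas and Magdon-Ismail (2014), which builds on Batson, Spielman and Srivastava (2012). We need the following case.

> Let finitely many $a_j\in\mathbb R^k$ satisfy $\sum_ja_ja_j^\top=I$, and let $m_j$ be real numbers. There are weights $s_j\ge0$, at most $4k$ of them nonzero, such that $\sum_js_ja_ja_j^\top\succeq I/4$ and $\sum_js_jm_j^2\le\sum_jm_j^2$.

**Proof of Lemma 4.1.** Put $m_j=\|f_j\|_1$. Keep the features with $m_j\ge1$, which cost at most $2m$.

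For the remaining features, the vectors of means span a space of dimension $k\le r$. If $k=0$, discard these features. Otherwise let the $a_j$ be the rows of a matrix whose columns form an orthonormal basis of that space, and apply the quoted result.

Replacing $f_j$ by $2\sqrt{s_j}f_j$ does not decrease the sum of squared means under any $p\in\mathcal A$. At most $4r$ of these features are nonzero. By Cauchy–Schwarz and $m_j^2\le m_j$, their mass is at most $4\sqrt{rm}\le2r+2m$. The total cost is at most $4m+6r$. ∎

**Proof of Theorem 4.2.** Theorem 4.1 gives $S^*\le144\Gamma$ and $T^*\le432\Gamma$. Lemma 4.1 with $r=d$ gives $\Gamma\le4\Gamma_0+6d$. Theorem 3.2 and Proposition 3.1 give the two lower bounds on $S^*$.

A tester with $T^*$ transitions has at most $T^*$ states. Theorem 3.2 and Lemma 4.1 with $r=T^*$ then give
$$\Gamma\le320T^*\lceil\log_2T^*\rceil^2+6T^*.$$
Finally, Theorems 3.2 and 4.1 show that a tester exists exactly when a separating list does. ∎

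### A.7 Proof of Theorem 4.3

By Theorem 4.2, it suffices to bound $\Gamma$ from above and $\omega+\Gamma_0$ from below. In the lower bounds we fix a separating list of mass $m$, ordered so that $m_j=\|f_j\|_1$ is nonincreasing. Then $m_j\le m/j$, so
$$\sum_{j>t}m_j^2\le m^2/t\qquad(t>0).\tag{5}$$

The first two parts use the classical families of disjoint bumps (Ingster and Suslina, 2003; Paninski, 2008). We switch off the bumps to which the features are most sensitive.

**Lemma A.1.** Let $\psi_1,\dots,\psi_k$ be features with disjoint supports and $|\psi_i|\le1$, and let $0<a\le1/2$. Suppose $\mathcal A$ contains the law with $q$-density $1+a\sum_i\sigma_i\psi_i$ whenever $\sigma\in[-1,1]^k$ has at least $k/2$ entries equal to $\pm1$. Then $\omega>k/2$ and $\Gamma_0\ge\sqrt k/(2a)$.

*Proof.* The vanishing of at most $k/2$ feature means defines a subspace of $\mathbb R^k$ of dimension at least $k/2$. A vertex of its intersection with the cube has at least $k/2$ entries equal to $\pm1$. This proves the first claim.

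For the second, put $t_i=\sum_j|\mathbb E_qf_j\psi_i|$. Then $\sum_it_i\le m$, so at least $k/2$ indices have $t_i\le2m/k$. Give these indices independent random signs and set the other $\sigma_i$ to zero. The expected sum of squared feature means is at most $a^2k(2m/k)^2$. It must be at least one. ∎

**Part 1.** Put $\bar r=\max(r,2)$. Every $g\in\mathbb R^n$ satisfies $\|g\|_{L_r(q)}\le n^{-1/\bar r}\|g\|_2$. Hence the features $\varepsilon^{-1}n^{-1/\bar r}(n\mathbf 1_x-1)$, $x\in[n]$, separate $\mathcal A$. Their cost is at most $n+2n^{1-1/\bar r}/\varepsilon$.

Lemma A.1 applies with $k=\lfloor n/2\rfloor$, $\psi_i=\mathbf 1_{2i-1}-\mathbf 1_{2i}$ and $a=4\varepsilon$, because the $L_1$ distance is at least $ak/n>\varepsilon$. This settles $r\le2$.

For $r>2$, also consider $p=(1-t)q+t\delta_x$ with $t=4\varepsilon n^{1/r-1}$. This law is in $\mathcal A$ and has $\mathbb E_pf_j=tf_j(x)$. So $\sum_j|f_j(x)|\ge1/t$ for every $x$, and averaging gives $m\ge1/t$.

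**Part 2.** Divide the cube into cells of side $\tau\asymp\varepsilon^{1/s}$. Choose the constant so that, by Taylor's theorem, every $g$ in the Hölder ball is uniformly within $\varepsilon/2$ of a piecewise polynomial of degree less than $s$.

These piecewise polynomials have an orthonormal basis of $O(\tau^{-D})$ functions $\chi_j$, each supported on one cell. Thus $\|\chi_j\|_1\le\tau^{D/2}$. For an alternative, $\sum_j\langle g,\chi_j\rangle^2\ge\varepsilon^2/4$. The features $(2/\varepsilon)(\chi_j-\mathbb E_q\chi_j)$ therefore separate $\mathcal A$ at cost $O(\tau^{-D}+\tau^{-D/2}/\varepsilon)$.

For the lower bound, fix a nonzero smooth $\psi$, compactly supported in $(0,1)^D$, with $\int\psi=0$ and $|\psi|\le1$. Place a rescaled copy in each cell of a grid of side $\tau'$, and take $a=4\varepsilon/\|\psi\|_1$. The perturbations in Lemma A.1 have $L_1$ norm at least $2\varepsilon$ and Hölder norm $O(a(\tau')^{-s})$. So the lemma applies for a suitable $\tau'\asymp\varepsilon^{1/s}$, with $k=(\tau')^{-D}$.

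**Part 3.** The product law with mean $\theta$ has $q$-density $\lambda_\theta(x)=\prod_i(1+\theta_ix_i)$. The feature $\xi_y=2^D\mathbf 1_y-1$ has norm at most $2$ and mean $\lambda_\theta(y)-1$.

For any fixed $y$, every alternative satisfies
$$\lambda_\theta(y)\lambda_\theta(-y)=\prod_i(1-\theta_i^2)\le e^{-\varepsilon^2}.$$
One factor is thus at most $1-\varepsilon^2/4$. The two features $4\varepsilon^{-2}\xi_{\pm y}$ separate $\mathcal A$, and $\Gamma=O(\varepsilon^{-2})$.

Now suppose $D\le\varepsilon^{-2}$, and put $t=2/(\varepsilon\sqrt D)\ge2$. Let $y$ range over the rows of a Hadamard matrix of order $D'\in[D,2D)$, restricted to $D$ columns. We claim that the features $t\xi_{\pm y}$ separate $\mathcal A$.

Suppose their squared means sum to less than one. Then every $\lambda_\theta(\pm y)$ lies in $[1/2,3/2]$, where $|\ln\lambda|\le2|\lambda-1|$. Also,
$$\ln\lambda_\theta(y)-\ln\lambda_\theta(-y)=2\sum_iy_i\operatorname{artanh}\theta_i.$$
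Square this and sum over $y$. Orthogonality of the columns gives $4D'\|\theta\|_2^2\le8/t^2$, so $\|\theta\|_2<\varepsilon$. This proves the claim, and $\Gamma=O(\sqrt D/\varepsilon)$.

For the lower bound, use only the first $k=\min(D,\lfloor\varepsilon^{-2}\rfloor)$ coordinates. Put $\beta_j=\mathbb E_q[f_j(X)X_{1:k}]$, so that $\|\beta_j\|_2^2\le km_j^2$. The subspace orthogonal to all $\beta_j$ with $j\le k/2$ has dimension at least $k/2$. Draw $\theta$ uniformly from its sphere of radius $2\varepsilon$. By (5),
$$\mathbb E\sum_j\langle\beta_j,\theta\rangle^2\le16\varepsilon^2m^2/k.$$

Fix $x$ and put $Y=\langle\theta,x_{1:k}\rangle$. Since $|\theta_i|\le1/2$, we have $e^{Y-4\varepsilon^2}\le\lambda_\theta(x)\le e^Y$. Hence
$$|\lambda_\theta(x)-1-Y|\le e^Y-1-Y+4\varepsilon^2.$$
The even moments of a spherical coordinate are at most those of a Gaussian with the same variance, so $\mathbb Ee^Y\le e^{4\varepsilon^2}$. The right side therefore has mean at most $9\varepsilon^2$.

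Apply the triangle inequality to the vector of feature means, and average over $\theta$. We get
$$1\le\frac{4\varepsilon m}{\sqrt k}+9\varepsilon^2m\le\frac{13\varepsilon m}{\sqrt k}.$$
Thus $\Gamma_0\ge\sqrt k/(13\varepsilon)$.

**Part 4.** The features $x_i/\varepsilon$ give $\Gamma\le D+D/\varepsilon$.

For the lower bound, put $B=2\sqrt{\ln(200D^3)}$ and
$$Z=\{x:|f_j(x)|\le100D^2m_j\text{ for all }j\le D^2\}.$$
Markov's inequality gives $q(Z^c)\le1/100$.

For a unit vector $\theta$, the variable $Y=\langle\theta,X\rangle$ satisfies $\mathbb E_qY^2=1$, $\mathbb E_qY^4\le3$ and $q(|Y|>B)\le2e^{-B^2/2}$. By Cauchy–Schwarz, $\mathbb E_q|Y|\mathbf 1_{|Y|>B}\le1/(100D^3)$. Consequently,
$$\big|\mathbb E_q[f_j\mathbf 1_ZY\mathbf 1_{|Y|>B}]\big|\le m_j/D\qquad(j\le D^2).\tag{6}$$
This holds for every $\theta$, so $\beta_j=\mathbb E_q[f_j\mathbf 1_ZX]$ has $\|\beta_j\|_2\le(B+1)m_j$.

Average over the unit vectors orthogonal to all $\beta_j$ with $j\le D/2$. By (5), one of them satisfies
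$$\sum_{j\le D^2}\langle\beta_j,\theta\rangle^2\le4(B+1)^2m^2/D^2.\tag{7}$$

For this $\theta$, put $g=Y\mathbf 1_Z\mathbf 1_{|Y|\le B}$. Since $4\varepsilon B\le1$, the function $1+2\varepsilon(g-\mathbb E_qg)$ is the $q$-density of a law $p$. Cauchy–Schwarz gives $\mathbb E_q[gY]\ge1-\sqrt{3/50}>1/2$. Hence $\langle\theta,\mathbb E_pX\rangle>\varepsilon$ and $p\in\mathcal A$.

The feature means are $2\varepsilon\,\mathbb E_q[f_jg]$. For $j\le D^2$ use (6) and (7), and for $j>D^2$ use (5) and $|g|\le B$. This gives
$$1\le2\varepsilon\big(2(B+1)+1+B\big)\frac mD.$$
Therefore $\Gamma_0\ge D/(6\varepsilon(B+1))$. ∎
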